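\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Vc}{V^{\mathrm{cvx}}}

\begin{document}

\title{A converse to the vector-contraction inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a natural truncation, the vector-contraction inequality for Rademacher complexities is shown to be sharp for every class of Hilbert-valued functions. In the worst case over samples of size $n$ it is attained up to a factor $\ln^2 n$, in any dimension, and by convex losses. The exponent $2$ is optimal. The result follows from a Sudakov-type minoration for classes with values in an arbitrary metric space, which is also proved with the optimal logarithmic factor. It determines minimax rates under Lipschitz losses up to logarithms, and its proof characterizes uniform convergence for metric-valued classes.
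\end{abstract}

\section{Introduction}

Suppose that a learner selects a function from a class $\F$ of maps $f:\X\to\ell_2$ and pays a Lipschitz loss on its values. The estimation error is controlled by the Rademacher complexity of the loss class \cite{BM}. The standard way to eliminate the loss is the following result of Maurer \cite{Maurer}.

\begin{theorem}[Maurer]\label{Maurer}
For $x_1,\dots,x_n\in\X$ and $1$-Lipschitz functions $h_i:\ell_2\to\R$,
\begin{equation}\label{vc}
\E\sup_{f\in\F}\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2\,\E\sup_{f\in\F}\sum_{i,k}\epsilon_{ik}f_k(x_i).
\end{equation}
\end{theorem}

The $\epsilon_i$ and $\epsilon_{ik}$ are independent uniform signs. An expected supremum is read as the supremum of the corresponding expectations over finite subclasses.

In dimension one the choice $h_i(y)=y$ shows that (\ref{vc}) is sharp for every class, up to the constant. In higher dimensions there is no such choice. The right side has a random sign for every coordinate, while the left side has only one for every sample point. Maurer raised the question of a better right side, and he refuted the most natural candidate. This leaves open what the true size of the left side is, and for which classes (\ref{vc}) finds it.

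One defect is easy to see. For the constant functions with values in the unit ball of $\ell_2$, the right side is infinite and the left side is at most $n$. To remove this defect we apply (\ref{vc}) to an approximation $\phi_i(f)$ of $f(x_i)$ and bound the error by the triangle inequality. The result is the \textit{truncated complexity}
\[
M(\F,\mathbf x)=\inf_{\phi:\F\to\ell_2^{\,n}}\Big(\sup_{f\in\F}\sum_i\|f(x_i)-\phi_i(f)\|+\sqrt2\,\E\sup_{f\in\F}\sum_{i,k}\epsilon_{ik}\phi_i(f)_k\Big),
\]
where $\ell_2^{\,n}$ is the $n$-fold product of $\ell_2$. It lies between the two sides of (\ref{vc}).

We will show that in the worst case essentially nothing more can be gained. For every class $\F$ and every $n$,
\begin{equation}\label{conv}
\sup_{\mathbf x\in\X^n}M(\F,\mathbf x)\le C\ln^2(2n)\sup_{\mathbf x\in\X^n}\ \sup_{h_1,\dots,h_n}\E\sup_{f\in\F}\sum_i\epsilon_ih_i(f(x_i)).
\end{equation}
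The constant $C$ is universal, and the $h_i$ need only range over \textit{convex} $1$-Lipschitz functions. There is no assumption on the class and no dependence on the dimension. A corresponding result, with metric entropy in place of $M$, holds when $\ell_2$ is replaced by any metric space.

The obstacle to (\ref{conv}) is concentration of measure. A Lipschitz function on a high-dimensional sphere is almost constant, so a given loss fails to distinguish most pairs of functions. The proof therefore selects the sample, the losses and a subclass together. Such a selection is unavoidable: we will see that on a fixed sample the converse can fail by a power of $n$. The supremum over losses is also essential, because special losses such as that of $K$-means clustering obey better bounds \cite{FR,kmeans}.

For real-valued classes, the passage from entropy to lower bounds is the subject of the theorems of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, Mendelson and Vershynin \cite{MV}, and Rudelson and Vershynin \cite{RV}. Applied coordinatewise in $\R^K$ they lose a power of $K$. Discrete labels are treated in \cite{BCHL}. Lower bounds which exploit a high-dimensional range are known for particular classes, notably constant functions \cite{SSSS,Feldman} and linear predictors \cite{MS,SK}. Our convex losses are random maxima of affine functions, as in Feldman's construction \cite{Feldman}. Foster and Rakhlin \cite{FR} gave an upper bound for the $\ell_\infty$-norm, and they showed that their bound requires the worst-case sample. The form of $M$ is modelled on the decomposition theorem of Bednorz and Lata{\l}a \cite{BL}, which Chu and Raginsky \cite{CR} applied to Lipschitz compositions. That theorem is not needed here. We know of no earlier dimension-free converse for general classes.

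\section{The converse inequality}

The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. Let $(\Y,d)$ be a metric space and $\F$ a nonempty class of functions $f:\X\to\Y$. We define
\[
V_n(\F)=\sup_{\mathbf x\in\X^n}\ \sup_{h_1,\dots,h_n}\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_ih_i(f(x_i)),
\]
where the $h_i:\Y\to\R$ are $1$-Lipschitz. A sample may contain repetitions. For $\Y=\ell_2$ we write $\Vc_n(\F)$ for the same supremum over convex $1$-Lipschitz functions, and we set $M_n(\F)=\sup_{\mathbf x\in\X^n}M(\F,\mathbf x)$.

\begin{theorem}\label{Main}
For every class $\F$ of functions $f:\X\to\ell_2$ and every $n$,
\[
\Vc_n(\F)\le V_n(\F)\le M_n(\F)\le C\ln^2(2n)\,\Vc_n(\F).
\]
\end{theorem}

To state the result for metric spaces let
\[
d_{\mathbf x}(f,g)=\Big(\frac1n\sum_{i=1}^nd(f(x_i),g(x_i))^2\Big)^{1/2}.
\]
Let $e_k(\F,\mathbf x)$ be the infimum of the radii at which $\F$ can be covered by $2^{k-1}$ closed $d_{\mathbf x}$-balls centred in $\F$, and put
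\[
S_n(\F)=\sup_{\mathbf x\in\X^n}\ \max_{1\le k\le n}\sqrt{nk}\;e_k(\F,\mathbf x).
\]

\begin{theorem}\label{Metric}
(i) For every metric space $\Y$, every class $\F$ and every $n$,
\[
\frac{c\,S_n(\F)}{\ln^{3/2}(2n)}\le V_n(\F)\le C\ln(2n)\,S_n(\F).
\]
(ii) If $\Y=\ell_2$, then
\[
\frac{c\,S_n(\F)}{\ln(2n)}\le\Vc_n(\F)\qquad\text{and}\qquad M_n(\F)\le C\ln(2n)\,S_n(\F).
\]
\end{theorem}

The upper bounds are ordinary chaining, and the lower bounds are the new part. Theorem \ref{Main} follows from (ii) and Theorem \ref{Maurer}. The logarithms in the lower bounds cannot be improved.

\begin{theorem}\label{Sharp}
For all sufficiently large $n$ there is a finite class $\F$ with values in a finite-dimensional space such that, for the Euclidean norm,
\[
V_n(\F)\le C\sqrt n,\qquad S_n(\F)\ge c\sqrt n\,\ln n,\qquad M_n(\F)\ge c\sqrt n\,\frac{\ln^2n}{\ln\ln n}.
\]
For another norm on the same space, $V_n(\F)\le C\sqrt n$ and $S_n(\F)\ge c\sqrt n\,\ln^{3/2}n$.
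\end{theorem}

So both lower bounds of Theorem \ref{Metric} are optimal up to constants, and Theorem \ref{Main} is optimal up to a factor $\ln\ln n$.

\section{Consequences}

\subsection{Minimax rates}

A learning problem is a distribution of pairs $(x,h)$, where $x\in\X$ and $h$ is a $1$-Lipschitz loss. The risk of $f$ is $\E h(f(x))$. To avoid questions of measurability we take the distributions to be finitely supported. Let $\mathcal E_n(\F)$ be the minimax expected excess risk of algorithms which receive $n$ independent pairs and return a member of $\F$. If $V_n(\F)<\infty$, a standard argument gives
\[
\frac{V_n(\F)}{8n}\le\mathcal E_n(\F)\le\frac{2V_n(\F)}n .
\]
The upper bound is symmetrization for empirical risk minimization. For the lower bound take $n$ pairs which nearly attain $V_n(\F)$ and repeat each of them eight times. This at least doubles the Rademacher average, because $\E|\epsilon_1+\dots+\epsilon_8|\ge2$. Now use the uniform distribution on the $8n$ pairs $(x_i,\epsilon_ih_i)$. The algorithm sees at most $n$ of the signs, so its expected risk is at least $-V_n(\F)/(8n)$. The expected optimal risk is at most $-2V_n(\F)/(8n)$, up to an arbitrarily small error.

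\begin{corollary}
Up to powers of $\ln(2n)$, the minimax excess risk under Lipschitz losses is $S_n(\F)/n$ for every metric-valued class, and $M_n(\F)/n$ for every Hilbert-valued class, whenever these quantities are finite.
\end{corollary}

\subsection{Uniform convergence}

By symmetrization, $V_n(\F)/n\to0$ means that empirical risks converge to true risks uniformly over $\F$ and over all learning problems. For this qualitative property there is no logarithmic gap. The following characterization is proved at the end of Section \ref{Proofs}.

\begin{corollary}\label{GC}
Let $\Y$ be any bounded metric space. Then $V_n(\F)/n\to0$ if and only if, for every $\omega>0$, the $\omega$-covering numbers of $(\F,d_{\mathbf x})$ are bounded uniformly over all finite samples $\mathbf x$.
\end{corollary}

\subsection{The inequality without truncation}

In finite dimensions the original right side of (\ref{vc}) also has a converse.

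\begin{corollary}
If the members of $\F$ take values in $\R^K$, then for every $\mathbf x\in\X^n$
\[
\frac1{\sqrt n}\,\E\sup_{f\in\F}\sum_{i,k}\epsilon_{ik}f_k(x_i)\le C\ln^2(2nK)\,\frac{\Vc_{nK}(\F)}{\sqrt{nK}}.
\]
\end{corollary}

Thus, if a bound $B\sqrt n$ holds for all convex Lipschitz losses and all $n$, then (\ref{vc}) already proves it up to a factor $C\ln^2(2nK)$.\medskip

\begin{proof}
Repeat each $x_i$ $K$ times. Let $\phi_{ij}$, $j\le K$, be any approximations on the new sample. By projection we can take them to be $\R^K$-valued. Let $\bar\phi_i$ be their average over $j$. Then
\[
\sum_{i,k}\epsilon_{ik}\big(f(x_i)-\bar\phi_i(f)\big)_k\le K^{-1/2}\sum_{i,j}\|f(x_i)-\phi_{ij}(f)\|.
\]
Condition on the sums $\sum_j\epsilon_{ijk}$, whose expected modulus is at least $\sqrt{K/2}$. Two applications of Jensen's inequality give
\[
\E\sup_f\sum_{i,j,k}\epsilon_{ijk}\phi_{ij}(f)_k\ge\sqrt{K/2}\;\E\sup_f\sum_{i,k}\epsilon_{ik}\bar\phi_i(f)_k .
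\]
Hence $\E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i)\le M_{nK}(\F)/\sqrt K$, and Theorem \ref{Main} applies.
\end{proof}

\section{Computing the truncated complexity}

The quantity $M_n$ involves no losses, so it can be handled by linear methods. We give two examples.

\subsection{Convex hulls}

Approximate a convex combination of members of $\F$ by the same combination of their approximations. This shows that $M_n(\mathrm{conv}\,\F)=M_n(\F)$. For every Hilbert-valued class it follows that
\[
V_n(\mathrm{conv}\,\F)\le C\ln^2(2n)\,\Vc_n(\F).
\]
Averaging vector-valued predictors therefore costs at most a logarithmic factor, in any dimension, although the losses do not commute with averages.

\subsection{Operator valued kernels}

Let $\F=\{x\mapsto\Phi(x)w:\|w\|\le1\}$, where the $\Phi(x)$ are compact operators on $\ell_2$. The bound in \cite{Maurer} requires $\Phi(x)\Phi(x)^*$ to have finite trace. Let $\lambda_1(x)\ge\lambda_2(x)\ge\dots$ be the eigenvalues of this operator, and let $\tau_n=\sup_x\sum_{k\le n}\lambda_k(x)$. Then
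\[
\frac{c\sqrt{n\tau_n}}{\ln^{3/2}(2n)}\le\Vc_n(\F)\le V_n(\F)\le3\sqrt{n\tau_n}.
\]
For the upper bound let $\phi_i(f)$ be the projection of $f(x_i)$ to the span of the first $n$ eigenvectors. The two terms of $M$ are then at most $\sqrt{n\tau_n}$ and $\sqrt{2n\tau_n}$. For the lower bound use the sample $(x,\dots,x)$. A comparison of volumes gives $e_k\ge\sqrt{\lambda_k(x)}/2$, and $\sum_{k\le n}\lambda_k\le(1+\ln n)\max_{k\le n}k\lambda_k$.

\section{Proof of the converse inequality}\label{Proofs}

We use some classical facts, for which see \cite{LT}. A sum of $N$ signs has expected modulus at least $\sqrt{N/2}$. For a finite set $T$ of vectors of length at most $R$,
\begin{equation}\label{finite}
\E\max_{v\in T}\sum_i\epsilon_iv_i\le R\sqrt{2\ln|T|}.
\end{equation}
If the points of $T\subset\R^n$ have mutual distances at least $R$, then Sudakov's inequality and the comparison of Gaussian and Rademacher averages give
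\begin{equation}\label{sud}
\E\max_{v\in T}\sum_i\epsilon_iv_i\ge cR\sqrt{\ln|T|/\ln(2n)}.
\end{equation}
Entropy $\mathrm H$ and mutual information $\mathrm I$ are taken with natural logarithms.

The plan is to attach to each function a sequence of discrete labels, one at each of a few sample points. Lemma \ref{Labels} turns many label sequences into a large Rademacher average, provided that every label is assigned with a margin. Lemma \ref{Margins} creates the margins, at a known price in information. Lemma \ref{Channel} finds labels which carry enough information to pay this price.

\subsection{From labels to Rademacher averages}

\begin{lemma}\label{Labels}
Let $v_1,\dots,v_r\in\X$ and $\gamma>0$. For each $t\le r$ let $(\psi_{t,u})_u$ be a finite family of $1$-Lipschitz functions on $\Y$. Let $A\subseteq\F$ with $|A|\le2^n$. Suppose that every $f\in A$ has labels $u_1(f),\dots,u_r(f)$ such that
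\[
\psi_{t,u}(f(v_t))\ge\psi_{t,u_t(f)}(f(v_t))+\gamma\quad\text{for all }t\text{ and all }u\ne u_t(f).
\]
If there are at least $e^\Lambda$ different words $(u_1(f),\dots,u_r(f))$, where $\Lambda>0$, then
\[
V_n(\F)\ge c\gamma\sqrt{\frac{n\Lambda}{\ln(2+r/\Lambda)}}.
\]
If $\Y=\ell_2$ and the $\psi_{t,u}$ are affine, the same bound holds for $\Vc_n(\F)$.
\end{lemma}

\begin{proof}
Let $b=(b_1,\dots,b_r)$ be a vector of positive integers. A nonempty set of words of length $r$ is a $b$-\textit{tree} if, for each $t$, every prefix of length $t-1$ has exactly $b_t$ continuations by one letter. For any finite set $\Sigma$ of words, the number of $b$ such that $\Sigma$ contains a $b$-tree equals $|\Sigma|$ (compare \cite{FRR}). To see this let $\Sigma_u$ be the set of words which can follow the first letter $u$. Then $\Sigma$ contains a $(b_1,b')$-tree if and only if at least $b_1$ of the $\Sigma_u$ contain a $b'$-tree. By induction on $r$ there are $\sum_u|\Sigma_u|$ such pairs $(b_1,b')$.

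Take for $\Sigma$ the set of label words, and choose a tree in it for which $B=\prod_tb_t$ is maximal. For $z\ge2$ we get
\[
e^\Lambda\le|\Sigma|\le B^z\Big(\sum_{b\ge1}b^{-z}\Big)^r\le B^z\exp(3r2^{-z}).
\]
With $z=\log_2(4+6r/\Lambda)$ this gives $\ln B\ge\Lambda/(2z)$. Let $m_t=\lfloor\log_2b_t\rfloor$ and $m=\sum_tm_t$. Then $\Lambda/(4z)\le m\le n$. Put $N=\lfloor n/m\rfloor$.

Form a sample in which $v_t$ is repeated $Nm_t$ times, and give zero loss to the remaining positions. For each position $i$ which belongs to $v_t$ draw independent signs $\sigma_{iu}$ and set
\[
h_i^\pm(y)=\min_u\big(\psi_{t,u}(y)\pm\gamma\sigma_{iu}/2\big).
\]
These functions are $1$-Lipschitz, and in the affine case $-h_i^\pm$ is convex. For $f\in A$ the margin condition gives $(h_i^+-h_i^-)(f(v_t))=\gamma\sigma_{i,u_t(f)}$. Let $Z_{t,u}$ be the sum of $\epsilon_i\sigma_{iu}$ over the positions belonging to $v_t$. Then
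\[
\gamma\,\E\max_{f\in A}\sum_tZ_{t,u_t(f)}\le2V_n(\F),
\]
and in the affine case $V_n$ can be replaced by $\Vc_n$.

We descend the tree, choosing at step $t$ the continuation $u$ with the largest $Z_{t,u}$. Given the earlier steps, we maximize over $b_t$ independent sums $Z_1,\dots,Z_{b_t}$ of $Nm_t$ signs. If $m_t\ge1$, Jensen's inequality gives
\[
\E\max_jZ_j=\E\Big(\max_{j\ge2}Z_j-Z_1\Big)_+\ge\E\Big(\max_{j\ge2}Z_j\Big)_+ .
\]
Split each $Z_j$ into $m_t$ blocks of length $N$, and write each block sum as its modulus times an independent sign. Since $b_t-1\ge2^{m_t-1}$, with probability at least $1-e^{-1/2}>1/3$ all block signs are positive for some $j\ge2$. So the expected gain at step $t$ is at least $m_t\sqrt{N/2}/3$. These gains add up to at least $\sqrt{nm}/6$.
\end{proof}

\subsection{Creating margins}

We generate labels by a race of exponential clocks, as in \cite{LE}, and then give each winner a head start. This plays the part of the padded random partitions in metric Ramsey theory \cite{CKR,MN}.

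\begin{lemma}\label{Margins}
Let $f$ and $Z$ be random variables with finitely many values, and let $s>0$. For $t\le r$ let a finitely supported measure $\pi_t$, a cost function $\rho_t(\cdot,\cdot)$ and a number $g_t>0$ be determined by $Z$. Suppose that, given $(f,Z)$, the variables $U_1,\dots,U_r$ are independent with
\[
\Pr\{U_t=u\mid f,Z\}\ \propto\ \pi_t(u)\,e^{-\rho_t(f,u)/s}.
\]
Then there are a value of $Z$, numbers $\beta_t(u)$ and a set $A'$ of values of $f$ with the following properties.

(i) For $f\in A'$ and $t\le r$, the function $u\mapsto\rho_t(f,u)+\beta_t(u)$ on the support of $\pi_t$ has a minimizer $u_t(f)$, and it is larger by at least $sg_t$ at all other points.

(ii) The number of different words $(u_t(f))_{t\le r}$ with $f\in A'$ is at least
\[
\exp\Big(\mathrm I(f;U_1,\dots,U_r\mid Z)-\E\sum_tg_t\Big).
\]
\end{lemma}

\begin{proof}
Let $E=(E_{tu})$ be a finite array of independent standard exponential variables, independent of $(f,Z)$. We can realize $U_t$ as the minimizer of $E_{tu}e^{\rho_t(f,u)/s}/\pi_t(u)$. Obtain $E'$ from $E$ by multiplying each $E_{tU_t}$ by $e^{-g_t}$.

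Fix $(f,Z)$. The winners for $E'$ are those for $E$, so the map $E\mapsto E'$ is injective outside a null set. Its Jacobian is $\exp(-\sum_tg_t)$, and it does not increase any coordinate. So the conditional law of $E'$ has density at most $\exp(\sum_tg_t)$ with respect to the law of $E$. Therefore $\mathrm I(f;E'\mid Z)\le\E\sum_tg_t$. With $\mathbf U=(U_1,\dots,U_r)$ the chain rule gives
\[
\mathrm I(f;\mathbf U\mid Z)\le\mathrm I(f;E'\mid Z)+\mathrm I(f;\mathbf U\mid E',Z)\le\E\sum_tg_t+\mathrm H(\mathbf U\mid E',Z).
\]
Fix a value of $(E',Z)$ at which the conditional entropy of $\mathbf U$ is at least its average. Let $A'$ be the conditional support of $f$, and set $\beta_t(u)=s\ln(E'_{tu}/\pi_t(u))$. Then $U_t=u_t(f)$, and both properties follow.
\end{proof}

\subsection{Choosing the labels}

The price in Lemma \ref{Margins} is paid at every sample point. We can afford it only if different points carry largely different information about $f$. We arrange this by minimizing a rate-distortion functional in which side information is also available at a price. The argument is related to the reduction of correlations by conditioning in \cite{Montanari,RT}. For a different use of information theory in lower bounds on suprema see \cite{LZ}.

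Let $A$ be a finite set with $|A|\ge16$, and let $p=\ln|A|$. Let $P$ be a probability on a finite set of indices $i$, and let $\U$ be a compact metric space of labels. We are given costs $\rho_i(f,u)\ge0$, continuous in $u$, and we write $\bar\rho_i=\min(\rho_i,1)$. We assume that for some $\theta\in(0,1]$
\begin{equation}\label{sep}
\sum_iP(i)\min_{u\in\U}\big(\bar\rho_i(f,u)+\bar\rho_i(g,u)\big)\ge\theta\quad\text{for all distinct }f,g\in A.
\end{equation}
A \textit{scheme} consists of random variables $(f,W,\xi,U)$ with finitely many values, such that $f$ is uniform on $A$, the index $\xi$ has law $P$ and is independent of $(f,W)$, and $U\in\U$. Its \textit{rate} is $\mathrm I(f;U\mid W,\xi)$ and its \textit{distortion} is $\E\rho_\xi(f,U)$. For $s>0$ let
\[
\Psi(s)=\min\Big(\frac1p\,\mathrm I(f;W)+s\,\mathrm I(f;U\mid W,\xi)+\E\rho_\xi(f,U)\Big),
\]
the minimum being over all schemes.

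We check that the minimum exists and record its form. Suppose that $\xi=i$, and that $f$ has conditional law $\mu$ given $W$. By the Gibbs variational principle (see \cite{Blahut}), the least value of the last two terms is
\[
\min_\pi\ \sum_f\mu(f)\Big(-s\ln\int e^{-\rho_i(f,u)/s}\,d\pi(u)\Big),
\]
where $\pi$ is a probability on $\U$. The vector of integrals ranges over the convex hull of a compact subset of $(0,\infty)^A$. So the minimum is attained at a finitely supported $\pi$, and it is continuous in $\mu$. For each fixed $W$ there is therefore an optimal $U$ of the \textit{Gibbs form}
\begin{equation}\label{gibbs}
\Pr\{U=u\mid f,W,\xi\}\ \propto\ \pi_{W,\xi}(u)\,e^{-\rho_\xi(f,u)/s}.
\end{equation}
Minimizing over $W$ amounts to taking the lower convex envelope of a continuous function of $\mu$. By Carath\'eodory's theorem this is attained with finitely many values of $W$.

By $r$ \textit{copies} of a scheme we mean pairs $(\xi_t,U_t)$, $t\le r$, which are conditionally independent copies of $(\xi,U)$ given $(f,W)$. We write $\boldsymbol\xi$ and $\mathbf U$ for the resulting vectors.

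\begin{lemma}\label{Channel}
Let $\kappa=\theta^2/16$, and let $l$ be a positive integer with $\Psi(2^{-l})\le\kappa/2$. Then there are $s>0$ and a scheme of the form (\ref{gibbs}) attaining $\Psi(s)$, whose rate $I$ satisfies
\[
I\ge\frac\kappa4\qquad\text{and}\qquad\eta:=sI\ge\frac\kappa{4l}.
\]
For $r=\lceil sp/2\rceil$ copies of this scheme we have $rI\ge p\eta/2$ and
\begin{equation}\label{info}
\mathrm I(f;\mathbf U\mid W,\boldsymbol\xi)\ge rI/2 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\Psi(1)\ge\kappa$. We may assume $\Psi(1)\le1/4$, so that an optimal scheme has $\mathrm I(f;W)\le p/4$. Given $W$, draw $g$ from the conditional law of $f$, independently of $(f,\xi,U)$. Fano's inequality gives $\Pr\{f=g\}\le(p/4+\ln2)/p\le1/2$. By (\ref{sep}),
\[
\theta/2\le\E\bar\rho_\xi(f,U)+\E\bar\rho_\xi(g,U).
\]
The relative entropy of $(f,W,\xi,U)$ with respect to $(g,W,\xi,U)$ is the rate, which is at most $\Psi(1)$. Pinsker's inequality thus gives $\theta/2\le2\Psi(1)+\sqrt{\Psi(1)}\le2\sqrt{\Psi(1)}$, as claimed.

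For each $s$ take an optimal scheme of Gibbs form, with rate $I(s)$. Using it at $2s$ shows that $\Psi(2s)\le\Psi(s)+sI(s)$. Hence the sum of $sI(s)$ over $s=2^{-1},\dots,2^{-l}$ is at least $\kappa/2$. The sum of $s+1/l$ over these values is at most $2$. So for one of them $sI(s)\ge(s+1/l)\kappa/4$, which gives the bounds on $I$ and $\eta$. The bound on $rI$ is immediate.

For $t\le r$ let $W_t=(W,\xi_1,U_1,\dots,\xi_{t-1},U_{t-1})$. Then $(f,W_t,\xi_t,U_t)$ is a scheme with the same distortion. Call its rate $I^{(t)}$. By conditional independence $\mathrm I(f;W_t)\le\mathrm I(f;W)+(t-1)I$. The original scheme is optimal, so
\[
sI\le\frac{(t-1)I}p+sI^{(t)}\le\frac{sI}2+sI^{(t)}.
\]
Thus $I^{(t)}\ge I/2$. By the chain rule the left side of (\ref{info}) is $\sum_tI^{(t)}$.
\end{proof}

The three lemmas combine as follows.

\begin{proposition}\label{Core}
In the setting of Lemma \ref{Channel} let $A\subseteq\F$ and $|A|\le2^n$. Suppose that $\rho_i(f,u)=\varphi_{i,u}(f(x_i))$, where $x_i\in\X$ and the $\varphi_{i,u}$ are $(1/a)$-Lipschitz on $\Y$. Then
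\[
V_n(\F)\ge c_\theta\,a\sqrt{np}\;l^{-3/2},
\]
where $c_\theta>0$ depends only on $\theta$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{Margins} to the $r$ copies, with $Z=(W,\boldsymbol\xi)$ and $g_t=I/4$. We obtain margins $\eta/4$ and at least $e^\Lambda$ words, where $\Lambda=rI/4\ge p\eta/8$ and $r/\Lambda\le16/\kappa$. Now apply Lemma \ref{Labels} with $v_t=x_{\xi_t}$, $\psi_{t,u}=a(\varphi_{\xi_t,u}+\beta_t(u))$ and $\gamma=a\eta/4$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{Metric}]
\textit{Step 1: the upper bounds.} We may assume $0<S_n<\infty$. Fix $\mathbf x$. For $0\le j\le j_*=\lfloor\log_2n\rfloor$ take a net of at most $2^{2^j-1}$ functions at radius $2S_n/\sqrt{n2^j}$, and let $f^{(j)}$ be a member of this net nearest to $f$. Then $\sum_id(f(x_i),f^{(j_*)}(x_i))\le CS_n$. There are at most $2^{2^{j+1}}$ pairs $(f^{(j)},f^{(j-1)})$, and each has $\sqrt n\,d_{\mathbf x}(f^{(j)},f^{(j-1)})\le C2^{-j/2}S_n$. By (\ref{finite}), each $j$ contributes at most $CS_n$ to the Rademacher average of the vectors $(h_i(f^{(j_*)}(x_i)))_i$. If $\Y=\ell_2$, the same holds for the vectors $(f^{(j_*)}_k(x_i))_{i,k}$. Since $f^{(0)}$ does not depend on $f$, both upper bounds follow.\medskip

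\textit{Step 2: localization.} Write $V$ for $V_n(\F)$ in case (i) and for $\Vc_n(\F)$ in case (ii). Fix $\mathbf x$, let $k\le n$ maximize $\sqrt k\,e_k$, and put $\omega=e_k$. We must bound $V$ from below in terms of $\omega\sqrt{nk}$.

The sample $(x_i,\dots,x_i)$ with the loss $d(\cdot,g(x_i))$, which is convex in case (ii), gives $V\ge\sqrt{n/8}\;d(f(x_i),g(x_i))$ for all $f,g\in\F$. Hence $V\ge\sqrt{n/8}\;e_1$. So we may assume that $e_1<\infty$, $k\ge16$ and $\omega>0$.

The class $\F$ contains more than $2^{k-1}$ functions at mutual distances greater than $\omega/2$. By the choice of $k$ we have $e_{\lceil k/4\rceil}\le2\omega$. So a set $A_0$ of at least $2^{k/2}$ of these functions lies within distance $3\omega$ of a single $f_0\in\F$.

Let $a(f)\in\R^n$ have the coordinates $d(f(x_i),f_0(x_i))$, and write $|v|_n=(n^{-1}\sum_iv_i^2)^{1/2}$. The set $\{a(f):f\in A_0\}$ has Rademacher average at most $V$. If it contains more than $2^{k/4}$ points at mutual $|\cdot|_n$-distances greater than $\omega/16$, then (\ref{sud}) gives $V\ge c\omega\sqrt{nk/\ln(2n)}$ and we are done. Otherwise there are a vector $a\in[0,\infty)^n$ and a set $A\subseteq A_0$ with
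\[
|A|=\lceil2^{k/4}\rceil,\qquad|a|_n\le3\omega,\qquad|a(f)-a|_n\le\omega/16\quad\text{for }f\in A.
\]
Let $G=\{i:a_i\ge\omega/16\}$. For $i\in G$ we define costs $\rho_i$ and truncated distances $\delta_i$ as follows.

In case (i) take $\U=A$ and
\[
\rho_i(f,g)=\delta_i(f,g)=\min\{1,\ d(f(x_i),g(x_i))/(2a_i)\}.
\]
In case (ii) let $y_i(f)=(f(x_i)-f_0(x_i))/(2a_i)$. Let $\U$ be the closed ball of radius $1/2$ about $0$ in the span of these finitely many vectors, and let $\bar y_i(f)$ be the point of $\U$ nearest to $y_i(f)$. Put
\[
\rho_i(f,u)=\|y_i(f)-u\|^2-\|y_i(f)-\bar y_i(f)\|^2,\qquad\delta_i(f,g)=\|\bar y_i(f)-\bar y_i(g)\|.
\]
Since $\U$ is convex and has diameter $1$, we have $\bar\rho_i(f,u)\ge\|\bar y_i(f)-u\|^2$.

In both cases $\bar\rho_i(f,u)+\bar\rho_i(g,u)\ge\delta_i(f,g)^2/2$. If we set $\delta_i=0$ outside $G$, then for all $i$
\[
d(f(x_i),g(x_i))\le2a_i\delta_i(f,g)+\omega/8+|a(f)_i-a_i|+|a(g)_i-a_i|.
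\]
Taking norms gives $|(a_i\delta_i(f,g))_i|_n\ge\omega/8$ for distinct $f,g\in A$. Let $P(i)$ be proportional to $a_i^2$ on $G$. Then $\sum_iP(i)\delta_i(f,g)^2\ge1/576$, so (\ref{sep}) holds with $\theta=1/1152$.

Every $f$ has a label of cost zero at every index, so $\Psi(s)\le sp$. Thus Lemma \ref{Channel} applies with $l\le C\ln(2n)$. In case (i) the costs are $(8/\omega)$-Lipschitz functions of $f(x_i)$ and $p\ge ck$, so Proposition \ref{Core} finishes the proof.\medskip

\textit{Step 3: the Hilbert case.} Here we improve the margin from order $\eta$ to order $\sqrt\eta$. We do so by revealing a coarser label, which confines the competing labels to a small ball.

Take $s$, $W$, $I$, $\eta$ and $r$ from Lemma \ref{Channel}. For $j\ge0$ let $s_j=2^js$. Keeping $W$ fixed, let $U^j$ be an optimal label of Gibbs form for the parameter $s_j$, with rate $I_j$ and distortion $D_j$. We take $U^0=U$, and we take the $U^j$ conditionally independent given $(f,W,\xi)$.

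Comparing $U^j$ and $U^{j+1}$ at both parameters shows that $I_{j+1}\le I_j$ and $D_j\le D_{j+1}$. Comparison with the constant label $0$ shows that $I_j\to0$. The label $(U^j+U^{j+1})/2$ has rate at most $I_j+I_{j+1}$. By the parallelogram law its distortion is at most $D_{j+1}-\E\|U^j-U^{j+1}\|^2/4$. The optimality of $U^{j+1}$ therefore gives
\begin{equation}\label{close}
\E\|U^j-U^{j+1}\|^2\le4s_{j+1}I_j\le8s_jI .
\end{equation}

Take $r$ conditionally independent copies $(\xi_t,U_t^0,U_t^1,\dots)$ given $(f,W)$, and let $N_j=\mathrm I(f;\mathbf U^j\mid W,\boldsymbol\xi)$. Then $N_0\ge rI/2$ and $N_j\le rI_j\to0$. Since $\sum_{j\ge0}(j+2)^{-2}<1$, we can fix $j$ such that
\[
N_j-N_{j+1}\ge r\alpha,\qquad\text{where }q=j+2\text{ and }\alpha=\frac I{2q^2}.
\]
Let $B=(256q^2/\kappa)^2$, and let $\tau_t$ be the least nonnegative integer with
\[
\|U_t^j-U_t^{j+1}\|^2\le R_t^2:=2^{\tau_t}Bs_jI .
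\]
By (\ref{close}) we have $\E\tau_t\le\E2^{\tau_t}-1\le16/B$. A nonnegative integer variable with mean $m$ has entropy at most $\ln(1+m)+m\ln(1+1/m)\le2\sqrt m$. Hence $\mathrm H(\tau_t)\le8/\sqrt B\le\alpha/4$, where we used $I\ge\kappa/4$.

Let $Z=(W,\boldsymbol\xi,\mathbf U^{j+1},\tau_1,\dots,\tau_r)$. By the chain rule
\[
\mathrm I(f;\mathbf U^j\mid Z)\ge N_j-N_{j+1}-\sum_t\mathrm H(\tau_t)\ge3r\alpha/4 .
\]
Given $(f,Z)$, the $U_t^j$ are independent and still of Gibbs form with parameter $s_j$. The measure $\pi_t$ is the original one, restricted to those $u$ whose distance from $U_t^{j+1}$ is compatible with $\tau_t$. Apply Lemma \ref{Margins} with $g_t=2^{\tau_t}\alpha/4$. Since $\E\sum_tg_t\le r\alpha/2$, we obtain at least $e^\Lambda$ words, where
\[
\Lambda=\frac{r\alpha}4\ge\frac{p\eta}{16q^2}\qquad\text{and}\qquad\frac r\Lambda\le Cq^2 .
\]
Fix the value of $Z$ given by the lemma, and write $i=\xi_t$. For $u$ in the support of $\pi_t$, the expression
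\[
\frac{a_i}{R_t}\Big(\rho_i(f,u)-\rho_i(f,U_t^{j+1})+\beta_t(u)\Big)
\]
is an affine function $\psi_{t,u}$ of $f(x_i)$. Its gradient has norm $\|u-U_t^{j+1}\|/R_t\le1$. These functions have the margin
\[
\frac{a_i}{R_t}\,s_jg_t=\frac{a_i\sqrt{2^{\tau_t}s_jI}}{8q^2\sqrt B}\ge c\,\omega\,2^{j/2}q^{-4}\sqrt\eta .
\]
Lemma \ref{Labels} now gives
\[
\Vc_n(\F)\ge c\,\omega\,\eta\sqrt{np}\;\frac{2^{j/2}}{q^5\sqrt{\ln q}}\ge\frac{c\,\omega\sqrt{nk}}{\ln(2n)},
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{GC}]
Let $\Y$ have diameter at most $1$. If the $\omega$-covering numbers are bounded by $N(\omega)$, then $V_n(\F)\le n\omega+\sqrt{2n\ln N(\omega)}$ by (\ref{finite}). This proves one direction.

Conversely let $V_n(\F)/n\to0$. For each $\delta>0$ the $\delta$-separated subsets of the sets $\{f(x):f\in\F\}$ have cardinalities bounded by some $N_\delta$, independent of $x$. Otherwise Lemma \ref{Labels}, with $r=1$ and distance functions, would give $V_n(\F)\ge c\delta n$ for all $n$.

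Suppose that the $\omega$-covering numbers are unbounded. For each $n\ge4$ take a finite sample and a set $A$ of $2^n$ functions which are $\omega$-separated on it. Let $P$ be uniform on this sample, $\U=A$ and $\rho_i(f,u)=d(f(x_i),u(x_i))$. Then (\ref{sep}) holds with $\theta=\omega^2$. Labelling each $f(x_i)$ by a nearest point of a maximal $\delta$-separated set gives $\Psi(s)\le s\ln N_\delta+\delta$. With $\delta=\kappa/4$ we can therefore choose $l$ independently of $n$. Proposition \ref{Core} then bounds $V_n(\F)/n$ away from zero, which is a contradiction.
\end{proof}

\section{Negative results}

We prove Theorem \ref{Sharp} with a random class, and we then show that there is no converse on a fixed sample. Two further facts are needed. The first follows from concentration on the discrete cube \cite{LT}. If $z$ is uniform on $\{-1,1\}^D$ and $\varphi$ is a $1$-Lipschitz function of $z/\sqrt D$ with mean zero, then
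\begin{equation}\label{cube}
\E\exp(cD\varphi^4)\le2 .
\end{equation}
Indeed, a deviation $t$ from the median requires a change in at least $Dt^2/4$ coordinates, so it has probability at most $C\exp(-cDt^4)$. The second is Talagrand's minoration \cite{Talagrand}. If the vectors of a finite set $T$ have mutual Euclidean distances at least $R$ and coordinates bounded in modulus by $b$, then
\begin{equation}\label{tal}
\E\max_{v\in T}\sum_i\epsilon_iv_i\ge c\min\big\{R\sqrt{\ln|T|},\ R^2/b\big\}.
\end{equation}

\subsection{The logarithms are necessary}

\begin{proof}[Proof of Theorem \ref{Sharp}]
\textit{The class.} Let $\X=\{1,\dots,n\}$ and
\[
L=\Big\lfloor\frac{\log_2n}{40}\Big\rfloor,\qquad K=2^{4L},\qquad T=\Big\lfloor\frac L{\log_2L}\Big\rfloor,\qquad J=TL .
\]
Divide $\{1,\dots,J\}$ into $T$ consecutive \textit{stages} of length $L$. For $j$ in stage $t$ put $\Delta_j=K^2L^{8(t-1)}$ and $w_j=\Delta_j^{-1/2}$. The functions are indexed by the leaves $f=(f_1,\dots,f_J)$ of a tree, where the \textit{level} $f_j$ takes $2^{\Delta_j}$ values. For large $n$ we have $\log_2|\F|\le\sqrt n$.

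For a power of two $D\le K$, let $H_D\subseteq\{-1,1\}^K$ consist of the vectors which are constant on each of $D$ consecutive intervals of equal length. These sets are nested groups under coordinatewise multiplication. For $j\le s\le J$ let $D(s,j)=2^{s-j}$ if $s$ and $j$ are in the same stage, and let $D(s,j)=K$ otherwise. Take independent uniform elements $\zeta_{s,j}(x,f_1,\dots,f_j)$ of $H_{D(s,j)}$, and define
\[
y_s(f,x)=\prod_{j\le s}\zeta_{s,j}(x,f_1,\dots,f_j),\qquad f(x)=\Big(\frac{w_s}{\sqrt K}\,y_s(f,x)\Big)_{s\le J}.
\]
We call $y_s$ the $s$-th \textit{block}. The second norm of the theorem is the sum of the Euclidean norms of the blocks. It dominates the Euclidean norm, so it suffices to bound $V_n$ for the second norm. The set $\Y$ of all possible values has $2^{KJ}$ points and diameter at most $4L/K\le1$.\medskip

\textit{The lower bounds.} Suppose that $f$ and $g$ first differ at one of the first $\lfloor L/2\rfloor$ levels of a stage. In at least $L/2$ blocks $s$ of that stage, the relative Hamming distance of $y_s(f,x)$ and $y_s(g,x)$ is symmetrically distributed about $1/2$. These distances are independent over $s$ and $x$. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$ they add up to at least $L/4$ for at least $n/4$ points $x$. With probability tending to one this holds for all such pairs.

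Use the sample $\mathbf x=(1,\dots,n)$. Fix the levels before a stage with parameters $\Delta$ and $w$. We obtain $2^{\lfloor L/2\rfloor\Delta}$ functions which, already in the blocks of this stage, have mutual $d_{\mathbf x}$-distances at least $w\sqrt L/2$ for the Euclidean norm and $wL/4$ for the second norm. Since $w\sqrt\Delta=1$, this gives both bounds on $S_n$.

Now choose $f$ one stage at a time, so as to maximize the part of $\sum_{x,k}\epsilon_{xk}f(x)_k$ which comes from the blocks of that stage. Later choices do not affect earlier blocks. By (\ref{tal}) each stage gains at least $cL\sqrt n$ in expectation, so
\[
\E\sup_f\sum_{x,k}\epsilon_{xk}f(x)_k\ge cTL\sqrt n .
\]
Let $\phi$ be any approximation in the definition of $M(\F,\mathbf x)$. Clip it coordinatewise to the convex hull of $\Y$. By the scalar contraction inequality this increases neither term. Then $\|f(x)-\phi_x(f)\|\le1$. If $m$ denotes the first term of $M$, the error vectors have length at most $\sqrt m$. By (\ref{finite}) their Rademacher average is at most $\sqrt{2m\ln|\F|}\le m+\ln|\F|$. Hence
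\begin{equation}\label{Mlow}
M(\F,\mathbf x)\ge\E\sup_f\sum_{x,k}\epsilon_{xk}f(x)_k-\ln|\F|,
\end{equation}
which gives the bound on $M_n$.\medskip

\textit{Decomposing the losses.} A \textit{configuration} is a sample $x_1,\dots,x_n$ together with $1$-Lipschitz losses $h_i$. We may assume that the losses vanish at a fixed point of $\Y$. At an additive cost of $1$ we may also take them from a $(1/n)$-net for the uniform norm. There are then at most $e^Q$ configurations, where $Q=2^{2KJ}$. Fix one, and let $n_x$ be the multiplicity of $x$ in its sample.

Fix a node $(f_1,\dots,f_{j-1})$ and condition on the $\zeta$'s of the levels before $j$. For a leaf $f$ below this node, the blocks $y_s(f,x)$ with $s\ge j$ are independent and uniform on cosets of the $H_{D(s,j)}$. These cosets do not depend on $f$. Revealing the blocks in order gives a martingale decomposition
\[
h_i=\text{constant}+\sum_{s\ge j}\varphi_{i,s}(y_j,\dots,y_s).
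\]
Here $|\varphi_{i,s}|\le2w_s$, and $\varphi_{i,s}/w_s$ satisfies (\ref{cube}) with $D=D(s,j)$.

We group these terms into \textit{pieces}. A piece assigns to some of the points $x$ a block $s(x)$, all of the same weight $w$. Its vector has the coordinates $\varphi_{i,s(x_i)}$, and zero where $s(x_i)$ is not defined. Suppose that $D(s(x),j)\ge\max\{D_0,Bn_x/n\}$ for all its points. Jensen's inequality and independence over $x$ give
\[
\E\exp\Big(\frac{cB}n\sum_i(\varphi_{i,s(x_i)}/w)^4\Big)\le2^{B/D_0}.
\]
So, for a fixed leaf, with probability at least $1-e^{-\lambda}$ the vector has length at most
\begin{equation}\label{length}
Cw\sqrt n\,\big(1/D_0+\lambda/B\big)^{1/4}.
\end{equation}
This uses only the $\zeta$'s of level $j$, so it remains true conditionally on the deeper levels. There are four kinds of pieces.

We begin with the blocks in the stage of $j$. Let $\Delta=\Delta_j$, and let $k(x)$ be the least integer $k\ge0$ with $2^k\ge\Delta n_x/n$. For each integer $m$ form the piece $s(x)=j+k(x)+m$, on those $x$ for which this block is at least $j$ and lies in the stage.

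(a) Let $m<0$. Then $k(x)\ge1$, and the blocks from $j$ to $s(x)$ are described by at most $2^{k(x)+m+1}\le2^{m+2}\Delta n_x/n$ bits. So the vector is described by $2^{m+2}\Delta$ bits. By (\ref{finite}) its Rademacher average is at most $C2^{m/2}\sqrt n$.

(b) Let $m\ge0$. The levels $j+1,\dots,j+m$ are described by $m\Delta$ bits. The effect of the deeper levels on the blocks up to $s(x)$ is described by $2^{k(x)}-1\le2\Delta n_x/n$ bits. So, given the $\zeta$'s of the levels after $j$, there are at most $2^{(m+2)\Delta}$ vectors to consider below each child of our node. Apply (\ref{length}) with $D_0=2^m$, $B=2^m\Delta$ and $\lambda=(m+5)\Delta$. It holds for all leaves below a given child, except with probability $e^{-3\Delta}$. Over all children for which it holds, (\ref{finite}) bounds the Rademacher average by $C(m+5)^{3/4}2^{-m/4}\sqrt n$.

Each block $s$ in a later stage is split into two pieces.

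(c) On the points with $n_x/n\le\sqrt K/\Delta_s$ apply (\ref{length}) with $D_0=K$, $B=\sqrt K\Delta_s$ and $\lambda=5L\Delta_s$. The levels up to $s$ are described by $2L\Delta_s$ bits. So the bound again holds for all leaves below a given child, except with probability $e^{-3\Delta}$. Over the children for which it holds, the Rademacher average is at most $CL^{3/4}K^{-1/8}\sqrt n$.

(d) There are at most $\Delta_s/\sqrt K$ other points. On them the blocks up to $s$ are determined by the earlier stages, which take $2L^{-7}\Delta_s$ bits, and by $L2^L$ further bits per point. So the Rademacher average is at most $CL^{-3}\sqrt n$.

Call a child \textit{good} if the bounds in (b) and (c) hold for all leaves below it, and \textit{bad} otherwise. The averages in (a) and (b) are summable in $m$, and there are at most $L^2$ blocks. So the leaves below the good children of a node form a class with Rademacher average at most $C\sqrt n$.\medskip

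\textit{The upper bound.} Conditionally on the earlier levels, the children of a node are bad independently, each with probability at most $e^{-2\Delta}$. More than $Q$ of them are bad with probability at most $(2^\Delta e^{-2\Delta})^Q\le e^{-\Delta Q}$. There are at most $e^Q$ nodes and $e^Q$ configurations. So with probability tending to one, every node has at most $Q$ bad children for every configuration. Fix a realization with this property and with the separation established above.

Given a configuration, classify the leaves by the node at which their path first moves to a good child. A leaf which never does so forms a class by itself. There are at most $Q^{J+1}$ classes, each with Rademacher average at most $C\sqrt n$. The losses are bounded by $4L/K$. By the bounded difference inequality, taking the maximum over the classes adds at most
\[
C\,\frac LK\sqrt{n(J+1)\ln Q}\le\frac{CL^3}{\sqrt K}\sqrt n .
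\]
Therefore $V_n(\F)\le C\sqrt n$.
\end{proof}

\subsection{There is no converse on a fixed sample}

Use the same construction with one level and one block. That is, take $2^\Delta$ functions with independent uniform values in $wK^{-1/2}\{-1,1\}^K$, where $K$ is large, $\Delta=K^2$ and $w=1/K$. Let $n=K^5$ and $\mathbf x=(1,\dots,n)$. With high probability the functions have mutual $d_{\mathbf x}$-distances at least $w$. Then (\ref{tal}) and (\ref{Mlow}) give $M(\F,\mathbf x)\ge c\sqrt n$.

On this sample $n_x=1$, so (\ref{length}) applies with $D_0=K$, $B=Kn$ and $\lambda=2\Delta$. The union bound above shows that, for every choice of losses from the net, all but $2^{2K}$ functions have centred loss vectors of length at most $Cw\sqrt nK^{-1/4}$. Applying (\ref{finite}) separately to these functions and to the exceptions gives
\[
\sup_{h_1,\dots,h_n}\E\sup_{f\in\F}\sum_i\epsilon_ih_i(f(x_i))\le CK^{-1/4}\sqrt n\le Cn^{-1/20}M(\F,\mathbf x).
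\]
So the supremum over samples on the right side of (\ref{conv}) cannot be dropped.

\end{document}
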